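# Classical regularity for fully coupled forward–backward stochastic control systems with terminal state constraints and a nondegenerate adjoint equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fully coupled forward–backward control system whose diffusion coefficient is invertible in the control and whose terminal state must lie in a closed set almost surely. The coefficients are deterministic with bounded Lipschitz derivatives. We assume that the adjoint equation of the maximum principle is nondegenerate on a cone of multipliers and that the terminal data satisfy a nontriviality condition. We also assume that these data are bounded, or that the system is autonomous with locally bounded dual value. We prove that, at every time before the horizon, the part of the boundary of the feasible set with normals in this cone is locally $C^{2,\alpha}$ with positive curvature. On the corresponding region the value function solves its Hamilton–Jacobi–Bellman (HJB) equation classically. Optimal controls obey a sharp bound $C(T-t)^{-1/2}$ while the direction of the adjoint process stays in a compact part of the cone. No convexity of the problem and no smoothness of the terminal data are assumed.

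**Keywords:** Fully coupled FBSDEs; State constraints; Classical solutions; Harnack inequality; Inverse curvature flow

## 1. Introduction

Control problems with an almost sure terminal constraint have been approached in two ways. The first treats the terminal state as the control of a backward stochastic differential equation (BSDE) and perturbs it. This method appears in El Karoui, Peng and Quenez [9]. It was developed by Ji and Zhou [13] and carried to fully coupled forward–backward systems (FBSDEs) by Ji and Wei [12]. It gives a first-order condition on the optimal terminal state, but says little about the control that produces this state. The second approach is dynamic programming. It describes the feasible set and the value function as viscosity solutions; see Soner and Touzi [16], Bouchard, Elie and Imbert [5], and Bayraktar, Ding and Ekren [2].

Since the control enters the diffusion, passing from either description to a feedback requires second derivatives of the value. In a related model, İşeri and Zhang [11] developed a theory of classical solutions of set-valued HJB equations in which this regularity is a hypothesis. Bian, Miao and Zheng [4] proved it for a scalar linear wealth equation with cone constraints and a nonsmooth concave utility, where a Legendre transform makes the HJB equation linear. Bai and Miao [1] treat another scalar problem by duality. We know of no such theorem for nonlinear multidimensional systems.

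We prove one for the system of [12]:

$$
\begin{cases}
dx(t)=b(t,x,y,z,u)\,dt+\sigma(t,x,y,z,u)\,dW(t), & x(0)=a,\quad x(T)\in K\ \text{a.s.},\\
dy(t)=-\bar g(t,x,y,z,u)\,dt+z(t)\,dW(t), & y(T)=h(x(T)),
\end{cases}\tag{1}
$$

where $\sigma$ is invertible in $u$. Let $D(t)\subset\mathbb R^N$ be the closure of the set of feasible values of $x(t)$, $y(t)$ and the remaining cost. Our main hypothesis is that the adjoint equation is nondegenerate, up to the radial direction, on a cone $\mathcal O$. This requires at least $N-1$ Brownian motions. We also require deterministic coefficients with bounded Lipschitz derivatives, which excludes quadratic running costs, together with the finiteness and nontriviality conditions (A3) and (A4) below. Under these assumptions we obtain the following.

- For every $t<T$, the part of $\partial D(t)$ with normals in $\mathcal O$ has positive, locally Hölder continuous curvatures. It moves by a classical inverse curvature flow, and the corresponding value function is a classical solution of the HJB equation (Theorem 3.1 and Corollary 3.1).
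- While the adjoint process is in $\mathcal O$, every optimal state is a deterministic function of it. The optimal control is $O((T-t)^{-1/2})$, locally uniformly in the direction of the adjoint process (Theorem 3.2).

There are two obstacles. The HJB equation is degenerate, has unbounded controls and is posed on an unknown domain. Its Legendre transform is still fully nonlinear and is in general neither convex nor concave, so the Evans–Krylov theorem does not apply to it.

We overcome them by using terminal perturbations to prove curvature estimates. A first perturbation shows that the difference of the support functions of any two feasible sets satisfies a Harnack inequality. This bounds the curvature from below. A second perturbation transports roundness backward in time along the adjoint process, which bounds the curvature from above. The two bounds make the original HJB equation uniformly parabolic. The second step is a probabilistic counterpart of the constant rank theorems of [3,18]. Recovering concavity by a Legendre transform is a familiar device; see [17,19].

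Section 2 collects known estimates. Section 3 contains the results and their proofs. Section 4 treats portfolio selection under recursive utility, and an explicit system which shows that the rate $(T-t)^{-1/2}$ is sharp.

## 2. Preliminaries

Fix $t_*<0$, so that $0$ is an interior time. Let $W$ be a $d$-dimensional Brownian motion on $[t_*,T]$, and let $\mathcal F^t_s$ be the completed $\sigma$-field generated by its increments on $[t,s]$. We write $\|\cdot\|_k$ for the $L^k(\Omega)$ norm. The positive constants $C$ and $\kappa$ may change from line to line.

Let $N\ge2$, and let $F:[0,T]\times\mathbb R^N\times\mathbb R^{N\times d}\to\mathbb R^N$ be extended by $F(t,\cdot)=F(0,\cdot)$ for $t<0$. We assume:

**(A1)** The derivatives $F_X,F_Z$ exist and are bounded and Lipschitz in $(X,Z)$, uniformly in $t$. Moreover,
$$|F(t,X,Z)-F(s,X,Z)|\le C|t-s|(1+|X|+|Z|).$$

For an $\mathcal F^t$-stopping time $\tau\le T$ and $\eta\in L^2(\mathcal F^t_\tau)$, consider

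$$dX_s=-F(s,X_s,Z_s)\,ds+Z_s\,dW_s,\qquad X_\tau=\eta.\tag{2}$$

We denote the deterministic vector $X_t$ by $\mathcal E_{t,\tau}[\eta]$. By uniqueness, solutions on $[s,T]$ can be pasted along any finite $\mathcal F^t_s$-measurable partition.

**Lemma 2.1** ([7]). *Let $(X,Z)$ and $(X',Z')$ solve (2) with data $(F,\eta)$ and $(F',\eta')$, where the drivers are Lipschitz and possibly random. For $k=2,4$,*

$$E\Big[\sup_s|X_s-X_s'|^k+\Big(\int_t^\tau|Z-Z'|^2ds\Big)^{k/2}\Big]\le CE\Big[|\eta-\eta'|^k+\Big(\int_t^\tau|F-F'|(s,X',Z')\,ds\Big)^k\Big].\tag{3}$$

In particular $E[\sup|X|^2+\int|Z|^2ds]\le C(1+\|\eta\|_2^2)$, and therefore

$$|\mathcal E_{t,s}[\eta]-E\eta|\le C\sqrt{s-t}\,(1+\|\eta\|_2).\tag{4}$$

Given $0<\lambda\le\Lambda$, a continuous function $w(t,p)$ is said to be *of class $\mathcal S$* if both $w$ and $-w$ satisfy, in the viscosity sense,

$$w_t+\sup_{\lambda I\le A\le\Lambda I}\operatorname{tr}(AD^2w)+\Lambda|Dw|\ge0.\tag{5}$$

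**Lemma 2.2** (Harnack inequality [14,20]). *Let $r\le1$, and let $w\ge0$ be of class $\mathcal S$ in $(t_0-3r^2,t_0+r^2)\times B_{2r}(p_0)$. Then*
$$\sup_{B_r(p_0)}w(t_0,\cdot)\le C(N,\lambda,\Lambda)\inf_{[t_0-2r^2,\,t_0-r^2]\times B_r(p_0)}w .$$

**Lemma 2.3** (Krylov–Safonov [15]). *Let $O\subset\mathbb R^N$ be bounded, open and connected, and let $\mathcal K\subset O$ be compact. Let $\Gamma\subset(T',T)\times O$ be compact with positive Lebesgue measure. Consider Itô processes $\pi$ that start in $\mathcal K$ at a time in $[t_*,T']$ and, while in $O$, have drift bounded by $\Lambda$ and covariance matrix between $2\lambda I$ and $2\Lambda I$. The probability that $(s,\pi_s)$ hits $\Gamma$ before $\pi$ leaves $O$ is bounded below by a positive constant independent of $\pi$.*

**Lemma 2.4** (Evans–Krylov theorem; see [8,20]). *Let $V(t,x)$ have locally bounded weak derivatives $V_t$ and $D^2V$. Then, at almost every point, $V$ has a Taylor expansion of first order in $t$ and second order in $x$. Suppose also that*
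$$V_t+\inf_q\{\operatorname{tr}(A_qD^2V)+f_q(t,x)\}=0\quad\text{a.e.},$$
*where $\lambda I\le A_q\le\Lambda I$ are constant matrices and the $f_q$ are uniformly bounded in a Hölder space. Then $V_t$ and $D^2V$ are locally Hölder continuous.*

## 3. The constrained control problem

### 3.1. Problem formulation

In (1), $x\in\mathbb R^n$, $y\in\mathbb R^m$ and $u\in\mathbb R^{n\times d}$. The set $K$ is closed and nonempty, and the coefficients are deterministic. The map $u\mapsto\sigma(t,x,y,z,u)$ is a bijection of $\mathbb R^{n\times d}$. Both $\sigma$ and its inverse $\hat\sigma$ are continuous with linear growth. The cost is
$$J=E\Big[\int_0^T\bar l(t,x,y,z,u)\,dt+\phi(x(T))\Big]+\gamma(y(0)),$$
and $h,\phi$ are merely continuous.

**Problem A.** Minimize $J$ over the square integrable solutions $(x,y,z,u)$ of (1) with $\phi(x(T))\in L^2$.

### 3.2. Backward formulation

Following [12], put $q=\sigma(t,x,y,z,u)$, and obtain $f,g,l$ from $-b,\bar g,\bar l$ by substituting $u=\hat\sigma$. Let $c(t)$ be the conditional expectation of $\int_t^Tl\,ds+\phi(x(T))$. Then $X=(x,y,c)$ solves (2) with
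$$F=(f,g,l),\qquad X_T\in M:=\{(\xi,h(\xi),\phi(\xi)):\xi\in K\}.$$
Here $N=n+m+1$. If $l=\phi=0$, we may omit $c$ and take $N=n+m$. Condition (A1) holds if $b,\bar g,\bar l,\hat\sigma$ satisfy its analogue.

From now on, $F$ is any driver satisfying (A1), and $M\subset\mathbb R^N$ is any nonempty closed set. A solution of (2) on $[t,T]$ is *admissible* if $X_T\in M$ a.s. Let $R(t)$ be the set of initial values of admissible solutions. For a closed set $B$ and $t<s$, put
$$\Phi_{t,s}B=\overline{\{\mathcal E_{t,s}[\eta]:\eta\in L^2(\mathcal F_s^t),\ \eta\in B\text{ a.s.}\}}.$$
Define the feasible set and its support function by
$$D(t)=\Phi_{t,T}M=\overline{R(t)},\qquad D(T)=\overline{\operatorname{conv}}\,M,\qquad U(t,p)=\sup_{X\in D(t)}\langle p,X\rangle .$$

**Problem B.** Minimize $c+\gamma(y)$ over the points $(a,y,c)\in R(0)$.

This is equivalent to Problem A. The next lemma combines the geometric dynamic programming principle of [16] with a convexity property, versions of which appear in [6,11].

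**Lemma 3.1.** *Assume (A1), and let $t<s<T$.*

1. *$D(t)$ is convex, and its interior is contained in $R(t)$.*
2. *$D(t)=\Phi_{t,s}D(s)$. If $M$ is bounded, then $D$ is bounded and continuous on $[t_*,T]$ in the Hausdorff metric.*
3. *Every admissible $X$ satisfies $X_r\in D(r)$ for all $r$, a.s. If $\tau\in[t,s]$ is a stopping time and $\eta\in L^2(\mathcal F^t_\tau)$ lies in $D(\tau)$ a.s., then $\mathcal E_{t,\tau}[\eta]\in D(t)$.*

**Proof.** (1) Take admissible $X^0,\dots,X^k$ and a probability vector $\theta$. Consecutive quantile intervals of $W^1_{t+\delta}-W_t^1$ give a partition $(G_i)$ with $P(G_i)=\theta_i$. The solution $X^\theta$ with terminal value $\sum1_{G_i}X^i_T$ is admissible, and $X^\theta_{t+\delta}=\sum1_{G_i}X^i_{t+\delta}$.

By (3), $X_t^\theta$ is continuous in $\theta$. By (4), it tends to $\sum\theta_iX^i_t$ as $\delta\to0$, uniformly in $\theta$. Hence $D(t)$ is convex. An interior point of $D(t)$ is interior to a simplex with vertices in $R(t)$, so Brouwer's theorem shows that it equals some $X_t^\theta$.

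(2) Regard $X_T$ as an $\mathcal F^t_s$-measurable random element of the set of $M$-valued variables in $L^2(\mathcal F^s_T)$. Approximating it by simple random elements, pasting and using (3), we get $X_s\in D(s)$ a.s.

Conversely, let $\tau$ take finitely many values $s_j<T$, and let $\eta\in D(\tau)$. Approximate $\eta$ on $\{\tau=s_j\}$ by simple variables with values in $R(s_j)$, and paste the corresponding solutions. This gives $\mathcal E_{t,\tau}[\eta]\in D(t)$. The identity in (2) follows. For bounded $M$, (4) shows that $D(t)$ and $D(s)$ are at distance at most $C\sqrt{s-t}$, also when $s=T$.

(3) For bounded $M$, the first claim follows by continuity. For the second, approximate $\tau$ from above by finitely valued $\tau_k$, project $\eta$ onto $D(\tau_k)$ and use (3).

For general $M$, let $D_k$ correspond to $M\cap\overline{B_k(0)}$. By (3), $D(t)$ is the closure of the increasing union of the $D_k(t)$. Both claims follow by truncating $X_T$ and by projecting $\eta$ onto $D_k(\tau)$. $\square$

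By part (1), every optimal solution of Problem B starts on $\partial D(0)$. When $c$ is omitted, this remains true if $\gamma$ has no local minimum.

Put $H(t,X,Z,p)=\langle p,F(t,X,Z)\rangle$, so that $H_Z\in\mathbb R^{N\times d}$. Let $\mathcal O\subset\mathbb R^N\setminus\{0\}$ be a connected open cone. Our remaining assumptions are as follows.

**(A2)** For each compact $\mathcal K\subset\mathcal O$ there is $\lambda>0$ such that
$$H_ZH_Z^\top+pp^\top\ge2\lambda I\quad\text{for all }p\in\mathcal K\text{ and all }(t,X,Z).$$

**(A3)** Either $M$ is bounded, or $F$ is independent of $t$ and $U$ is locally bounded on $[t_*,T]\times\mathcal O$.

**(A4)** Either the points of $\overline{\operatorname{conv}}\,M$ with an outer normal in $\mathcal O$ form a set of positive $(N-1)$-dimensional Hausdorff measure, or $\mathcal O=\mathbb R^N\setminus\{0\}$ and $M$ has at least two points.

Some condition like (A4) is needed, since $D(t)$ is a single point when $M$ is.

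### 3.3. Variational estimates

For progressively measurable $(X,Z)$, the *adjoint process* starting from $(t,p)$ is the solution of

$$dp_s=H_X(s,X_s,Z_s,p_s)\,ds+H_Z(s,X_s,Z_s,p_s)\,dW_s,\qquad p_t=p.\tag{6}$$

This is the adjoint equation of [12], with $p=-(m,n,h_0)$ in the notation used there. It is linear with bounded coefficients. Thus $p_s=\Psi_sp$, and all moments of $\sup_s|\Psi_s^{\pm1}|$ are bounded independently of $(X,Z)$.

**Lemma 3.2.** *Assume (A1). Let $(X,Z)$ solve (2), and let $\zeta\in L^4(\mathcal F^t_\tau)$. For every $p$,*

$$\big|\langle p,\mathcal E_{t,\tau}[\eta+\zeta]-X_t\rangle-E\langle\Psi_\tau p,\zeta\rangle\big|\le C|p|\,\|\zeta\|_4^2.\tag{7}$$

**Proof.** Let $\delta X,\delta Z,\delta H$ be the increments caused by $\zeta$. By Itô's formula for $\langle p_s,\delta X_s\rangle$, the expression inside the absolute value equals
$$E\int_t^\tau\big(\delta H-\langle H_X,\delta X\rangle-\langle H_Z,\delta Z\rangle\big)\,ds.$$
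By (A1), its modulus is at most $CE[\sup|p_s|\int(|\delta X|^2+|\delta Z|^2)ds]$. Now use the Cauchy–Schwarz inequality and (3) with $k=4$. $\square$

To supply the missing radial noise, take an independent scalar Brownian motion $W'$ and set $\pi_s=p_s\exp(W'_s-W'_t-(s-t)/2)$. Then

$$d\pi_s=H_X(s,X_s,Z_s,\pi_s)\,ds+H_Z(s,X_s,Z_s,\pi_s)\,dW_s+\pi_s\,dW'_s.\tag{8}$$

By (A2), $\pi$ is uniformly nondegenerate on compact subsets of $\mathcal O$. It has the same direction as $p_s$. Also, $Ew(\pi_s)=Ew(p_s)$ for every continuous, positively homogeneous function $w$ of degree one.

**Lemma 3.3.** *Assume (A1) and (A2). Let $s\le T$, let $M_0,M_1$ be nonempty compact sets, and let $U^i(t,\cdot)$ be the support function of $\Phi_{t,s}M_i$. Then $w=U^1-U^0$ is of class $\mathcal S$ in $(t_*,s)\times O$ for every open $O\Subset\mathcal O$. The constants depend only on $F$ and $O$.*

**Proof.** Fix $t<t'<s$. We first show that

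$$w(t,p)\le\omega:=\sup Ew(t',p_{t'}),\tag{9}$$

where the supremum is over all adjoint processes starting from $(t,p)$.

The sets $C_i=\Phi_{t',s}M_i$ are compact and convex. Put $C_\theta=(1-\theta)C_0+\theta C_1$, and let $j(\theta)$ be the support function of $\Phi_{t,t'}C_\theta$ at $p$. By Lemma 3.1(2), $j(1)-j(0)=w(t,p)$.

Let $0<\varepsilon\le\theta$, and let $\eta\in L^2(\mathcal F^t_{t'})$ take values in $C_\theta$. Write $\eta=(1-\theta)\eta_0+\theta\eta_1$ with measurable $\eta_i\in C_i$. Take the adjoint process of the solution ending at $\eta$, and let $\eta_2$ be a measurable maximizer of $\langle p_{t'},\cdot\rangle$ on $C_0$. Then
$$\eta+\varepsilon(\eta_2-\eta_1)\in C_{\theta-\varepsilon},\qquad\langle p_{t'},\eta_2-\eta_1\rangle\ge-w(t',p_{t'}).$$
By (7), $j(\theta-\varepsilon)\ge\langle p,\mathcal E_{t,t'}[\eta]\rangle-\varepsilon\omega-C\varepsilon^2$. Taking the supremum over $\eta$ gives
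$$j(\theta)-j(\theta-\varepsilon)\le\varepsilon\omega+C\varepsilon^2.$$
Summing over a partition of $[0,1]$ and letting its mesh tend to zero proves (9).

Now let a smooth function $\psi$ touch $w$ from above at $(t,p)$, with $p\in O$. Since $w$ has linear growth, we may modify $\psi$ away from $p$ so that it has bounded derivatives and dominates $w$ for all times near $t$. Then (9) gives $\psi(t,p)\le\sup E\psi(t',\pi_{t'})$. Apply Itô's formula, divide by $t'-t$ and let $t'\downarrow t$. The errors are uniform in $(X,Z)$, because (8) is linear with uniformly bounded coefficients. We obtain (5). Exchanging $M_0$ and $M_1$ gives (5) for $-w$. $\square$

### 3.4. Curvature estimates

**Proposition 3.1.** *Assume (A1)–(A3). Then $U$ is continuous on $(t_*,T]\times\mathcal O$. For $t<T$ it is locally Lipschitz in $t$ and locally $C^{1,1}$ in $p$. On each compact subset of $(t_*,T]\times\mathcal O$,*

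$$|U_t|+|D^2U|\le C(T-t)^{-1/2}\quad\text{a.e.}\tag{10}$$

**Proof.** Suppose first that $M$ is bounded. Each step is proved on an arbitrary compact subset of $(t_*,T]\times\mathcal O$. The constants depend on $F$, on that subset, and on a bound for $|U|$ on a slightly larger one. By convexity, such a bound also controls the subgradients of $U$. The size of $M$ enters only in Step 2, and only if $F$ depends on $t$.

*Step 1: Hölder continuity in time.* Given $(s,p)$, choose $Y\in D(s)$ with $\langle p,Y\rangle=U(s,p)$, taking $Y\in M$ if $s=T$. Solve $\dot Y(t)=-F(t,Y(t),0)$ with $Y(s)=Y$. Then $\Phi_{t,s}\{Y\}=\{Y(t)\}\subset D(t)$. Hence
$$v_{s,p}(t,p')=U(t,p')-\langle p',Y(t)\rangle,\qquad t\le s,$$
is nonnegative and vanishes at $(s,p)$. It is of class $\mathcal S$ by Lemma 3.3.

On a cylinder of fixed radius around $p$, this function is bounded, and $v_{s,p}(s,p')\le C|p'-p|$. For large $C_1,C_2$ and any $\varepsilon\in(0,1]$, the function
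$$C_1\big(\varepsilon+\varepsilon^{-1}(|p'-p|^2+C_2(s-t))\big)$$
satisfies the strict reverse of (5) and dominates $v_{s,p}$ on the terminal and lateral boundaries. It therefore dominates $v_{s,p}$ inside. Choosing $\varepsilon=1\wedge\sqrt{s-t}$ gives

$$-C(s-t)\le U(t,p)-U(s,p)\le C\sqrt{s-t}.\tag{11}$$

*Step 2: Lipschitz continuity in time.* Fix $(t_0,p_0)$. Let $r=\min(r_0,\tfrac12\sqrt{T-t_0})$, where $r_0$ is small and fixed, and put $s=t_0+r^2$. For small $\delta>0$, let $\tilde U(t,\cdot)$ be the support function of $\Phi_{t,s}D(s-\delta)$.

The set $D(t-\delta)$ is generated from the same terminal set by the driver $F(\cdot-\delta,\cdot,\cdot)$. So (A1) and (3) give $|\tilde U(t,p)-U(t-\delta,p)|\le C\delta$. The difference is zero if $F$ is independent of $t$.

By (11) and Lemma 3.3, $w=\tilde U-U+C_3\delta$ is nonnegative and of class $\mathcal S$ for large $C_3$. Put $t_1=t_0-2r^2$ and $t_2=t_0-r^2$. By (11),
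$$\int_{t_1}^{t_2}[U(t-\delta,p_0)-U(t,p_0)]\,dt=\int_0^\delta[U(t_1-\theta,p_0)-U(t_2-\theta,p_0)]\,d\theta\le C\delta r .$$
Lemma 2.2 now yields
$$w(t_0,p_0)\le Cr^{-2}\int_{t_1}^{t_2}w(t,p_0)\,dt\le C\delta/r.$$
Thus $|U(t_0-\delta,p_0)-U(t_0,p_0)|\le C\delta/r$.

*Step 3: second differences.* Let $0<\rho\le r$ and $v=v_{t_0+\rho^2,\,p_0}$. Step 2 gives $v(t_0-\rho^2,p_0)\le C\rho^2/r$. By Lemma 2.2, $0\le v(t_0,\cdot)\le C\rho^2/r$ on $B_\rho(p_0)$. Since $U-v$ is linear in $p$,
$$0\le U(t_0,p_0+e)+U(t_0,p_0-e)-2U(t_0,p_0)\le C|e|^2/r\qquad(|e|=\rho).$$
This proves (10).

If $M$ is unbounded, then $F$ is independent of $t$. The support functions of the truncated sets $D_k(t)$ increase to $U$ and are locally uniformly bounded. The estimates above are then uniform in $k$ and pass to the limit. $\square$

It follows that $\nabla U$ is continuous on $(t_*,T)\times\mathcal O$ and that $\nabla U(s,p)\in D(s)$. For $Y\in D(s)$ and small $e$, we have $\langle p+e,Y\rangle\le\langle p+e,\nabla U(s,p)\rangle+C|e|^2$. Optimizing in $e$ gives, locally uniformly in $(s,p)$,

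$$U(s,p)-\langle p,Y\rangle\ge\kappa\min(\Delta,\Delta^2),\qquad\Delta=|Y-\nabla U(s,p)|.\tag{12}$$

For the opposite bound on $D^2U$, we first find a set of positive measure on which it holds.

**Lemma 3.4.** *Assume (A1)–(A4), and let $T'<T$. There exist $\kappa_0>0$ and a compact set $\Gamma\subset(T',T)\times(\mathcal O\cap\mathbb S^{N-1})$ of positive product measure such that, for $(s,p)\in\Gamma$, we have $B_{2\kappa_0}(p)\subset\mathcal O$ and*

$$U(s,p+e)-\langle p+e,\nabla U(s,p)\rangle\ge\kappa_0\operatorname{dist}(e,\mathbb Rp)^2\qquad(|e|\le\kappa_0).\tag{13}$$

**Proof.** Cover the directions of $\mathcal O$ by countably many charts $p=(\mu,-1)$, each in suitable orthonormal coordinates, with $\mu$ in a small open ball $B$. Put $\hat U(s,\mu)=U(s,(\mu,-1))$. The points of $D(s)$ with a normal in the chart form a Lipschitz graph over the subdifferential image $\partial\hat U(s,B)$. So they have positive surface measure exactly when the Monge–Ampère measure of $\hat U(s,\cdot)$ charges $B$.

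In the first case of (A4), this happens for some chart at $s=T$. Monge–Ampère measures converge weakly under locally uniform convergence [10]. Hence it also happens for all $s$ near $T$.

In the second case, take distinct $Y,Y'\in M$, and let $Y(t)$ be the deterministic solution ending at $Y$. The function $U(t,p)-\langle p,Y(t)\rangle$ is nonnegative and of class $\mathcal S$, and it is positive near $(T,Y'-Y)$. A chain of Harnack inequalities makes it positive for all $t<T$ and $p\ne0$. Thus $D(s)$ is a compact convex set with nonempty interior for every $s<T$, and again some chart is charged.

For $s<T$, the Monge–Ampère measure is $\det D^2\hat U\,d\mu$ by Proposition 3.1. So, for each $s$ in some compact interval $I\subset(T',T)$ of positive length, $U(s,\cdot)$ is twice differentiable with $D^2U>0$ on $p^\perp$ for a set of unit vectors $p$ of positive measure. At such a point (13) holds for small $\kappa_0$. Indeed, homogeneity reduces it to $e\perp p$, where it follows from the Taylor expansion.

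For fixed $\kappa_0$, the points of $I\times\mathbb S^{N-1}$ with the required properties form a compact set. These sets increase as $\kappa_0\downarrow0$. By Fubini's theorem, one of them has positive measure. $\square$

**Proposition 3.2.** *Assume (A1)–(A4). For each compact subset of $(t_*,T)\times\mathcal O$ there is $\kappa>0$ such that, on this subset,*

$$U(t,p+e)-\langle p+e,\nabla U(t,p)\rangle\ge\kappa|e|^2\qquad(e\perp p,\ |e|\le\kappa).\tag{14}$$

**Proof.** Choose $T'<T$ larger than all times in the subset, and take $\Gamma$ from Lemma 3.4. Let $X$ be admissible on $[t,T]$ with $\langle p,X_t\rangle\ge U(t,p)-\varepsilon$, and let $p_s=\Psi_sp$ be its adjoint process. Let $\tau$ be the first time that $(s,p_s/|p_s|)\in\Gamma$, capped at the largest time occurring in $\Gamma$.

Apply Lemma 2.3 to (8) and the set $\{(s,\rho p'):(s,p')\in\Gamma,\ 1\le\rho\le2\}$. Together with the moment bounds for $\Psi^{\pm1}$, this gives an event $G\in\mathcal F^t_\tau$ such that
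$$P(G)\ge\kappa_1,\qquad(\tau,p_\tau/|p_\tau|)\in\Gamma\ \text{ and }\ |\Psi_\tau^{\pm1}|\le C\ \text{ on }G.$$
The constants do not depend on $t,p,X$ or $\varepsilon$.

We first locate $X_\tau$. On $G$, put $Y=\nabla U(\tau,p_\tau)$ and $\Delta=|Y-X_\tau|$. Let
$$\zeta=\sqrt\varepsilon\,1_G\,\frac{Y-X_\tau}{1\vee\Delta}.$$
By convexity, $X_\tau+\zeta\in D(\tau)$. Lemma 3.1(3) and (7) give $E\langle p_\tau,\zeta\rangle\le C\varepsilon$. By (12), $E[1_G(1\wedge\Delta^2)]\le C\sqrt\varepsilon$. Hence, for small $\varepsilon$, the event $G'=G\cap\{\Delta\le\varepsilon^{1/8}\}$ has probability at least $\kappa_1/2$.

Now fix a small $e\perp p$ and $\theta\in(0,1)$. On $G'$, put $Y'=\nabla U(\tau,\Psi_\tau(p+\theta e))$. Proposition 3.1 gives $|Y'-Y|\le C\theta|e|$. Since $\operatorname{dist}(\Psi_\tau e,\mathbb Rp_\tau)\ge|e|/C$, (13) and the definition of $Y$ give
$$\langle\Psi_\tau(p+\theta e),Y'-Y\rangle\ge\kappa\theta^2|e|^2,\qquad\langle\Psi_\tau p,Y'-Y\rangle\le0.$$
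Writing $p+e=\theta^{-1}(p+\theta e)-(\theta^{-1}-1)p$, we obtain
$$\langle\Psi_\tau(p+e),Y'-Y\rangle\ge\kappa\theta|e|^2.$$

Replace $X_\tau$ by $Y'$ on $G'$. Lemma 3.1(3) and (7), with initial vector $p+e$, yield
$$U(t,p+e)\ge\langle p+e,X_t\rangle+\kappa\theta|e|^2-C\theta^2|e|^2-C\varepsilon^{1/8}.$$
As $\varepsilon\to0$, (12) gives $X_t\to\nabla U(t,p)$. The gain is linear in $\theta$ and the error is quadratic, so a small fixed $\theta$ proves (14). $\square$

### 3.5. The regularity theorem

**Theorem 3.1.** *Assume (A1)–(A4). Then $U$ is continuous on $[0,T]\times\mathcal O$, and the following hold on $[0,T)\times\mathcal O$.*

1. *$U_t$ and $D^2U$ are locally Hölder continuous and satisfy (10). The matrix $D^2U(t,p)$ is positive definite on $p^\perp$.*
2. *$U$ is a classical solution of*
$$U_t+\sup_{\beta\in\mathbb R^{N\times d}}\Big\{H(t,\nabla U,D^2U\beta,p)-\tfrac12\operatorname{tr}(\beta^\top D^2U\beta)\Big\}=0.\tag{15}$$
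3. *The points of $D(t)$ with an outer normal in $\mathcal O$ form a $C^2$ hypersurface with positive, locally Hölder continuous principal curvatures. The inverse of its Gauss map is $\nabla U(t,\cdot)$.*
4. *If $F$ is $C^\infty$ and $H$ is concave in $Z$ for $p\in\mathcal O$, then $U$ is $C^\infty$.*

**Proof.** Work locally in orthonormal coordinates $X=(x,c)\in\mathbb R^{N-1}\times\mathbb R$, with $p=(\mu,-1)$. By Propositions 3.1 and 3.2, $\hat U$ is Lipschitz in $t$ and $\kappa I\le D^2\hat U\le CI$. The map $(t,\mu)\mapsto(t,D\hat U(t,\mu))$ is continuous and injective, so its image is open. On this image define
$$V(t,x)=\sup_\mu\{\langle\mu,x\rangle-\hat U(t,\mu)\}.$$
Locally, $V$ is Lipschitz in $t$ and $\kappa I\le D^2V\le CI$. By interpolation, $DV$ is $\frac12$-Hölder continuous in $t$. Moreover, $(x,V(t,x))=\nabla U(t,(DV,-1))$ belongs to $D(t)$, and every $(x,c)\in D(t)$ satisfies $c\ge V(t,x)$.

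For $q\in\mathbb R^{(N-1)\times d}$, write $L_\mu q=\binom{q}{\mu^\top q}$. We claim that

$$V_t+\inf_q\Big\{\tfrac12\operatorname{tr}(q^\top D^2Vq)-H\big(t,(x,V),L_{DV}q,(DV,-1)\big)\Big\}=0\tag{16}$$

at every point $(t_0,x_0)$ where $V$ has a Taylor expansion. At such a point, put $\mu=DV$, $A=D^2V$, $p=(\mu,-1)$ and $X^0=(x_0,V)$, and define
$$Q(q)=V_t(t_0,x_0)+\tfrac12\operatorname{tr}(q^\top Aq)-H(t_0,X^0,L_\mu q,p).$$

*Step 1: $Q\ge0$.* Fix $q$ and a small $r$. Let $\Delta W=W_{t_0+\delta}-W_{t_0}$ and $\chi=q\Delta W\,1_{\{|q\Delta W|<r\}}$. The variable
$$\eta=\big(x_0+\chi,\ V(t_0+\delta,x_0+\chi)\big)$$
lies in $D(t_0+\delta)$, and $\|\eta-X^0-L_\mu q\,\Delta W\|_2=O(\delta)$.

Use (3) to compare the solution ending at $\eta$ with $X^0+L_\mu q(W_s-W_{t_0})$, which has driver zero. We find
$$\mathcal E_{t_0,t_0+\delta}[\eta]=E\eta+\delta F(t_0,X^0,L_\mu q)+o(\delta).$$
This point belongs to $D(t_0)$. By the Taylor expansion of $V$ and dominated convergence,
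$$0\ge\langle p,\mathcal E_{t_0,t_0+\delta}[\eta]-X^0\rangle=-\delta Q(q)+o(\delta).$$

*Step 2: $\inf Q\le0$.* Suppose not. Since $A>0$ and $H$ has linear growth, $Q(q)\ge4\varepsilon(1+|q|^2)$ for some $\varepsilon>0$. Let $V^\varepsilon$ be the Taylor polynomial of $V$ minus $2\varepsilon(t-t_0+|x-x_0|^2)$. For small $r$,
$$V-V^\varepsilon\ge\varepsilon(t-t_0+|x-x_0|^2)\quad\text{on }[t_0,t_0+r^2]\times\overline{B_r(x_0)}.$$

Let $X=(x,c)$ be admissible on $[t_0,T]$ and start close to $X^0$. Put $\psi_s=c_s-V^\varepsilon(s,x_s)$. Stop when $s=t_0+r^2$, $|x_s-x_0|=r$ or $\psi_s=\varepsilon r^2$. Up to that time, $\psi\ge0$ and $|X-X^0|\le Cr$. At that time, $\psi\ge\varepsilon r^2$.

Let $q_s$ and $\nu_s$ be the martingale integrands of $x$ and $\psi$. By Itô's formula and (A1), the drift of $\psi$ is
$$-V^\varepsilon_t-\tfrac12\operatorname{tr}(q^\top D^2V^\varepsilon q)+H\big(s,X,Z,(DV^\varepsilon,-1)\big)\le-Q(q)+2\varepsilon(1+|q|^2)+Cr(1+|q|)+C|\nu|.$$
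For small $r$ this is at most $C|\nu|$. After a Girsanov transformation with bounded kernel, the stopped process $\psi$ is a bounded supermartingale. Hence $\psi_{t_0}\ge\varepsilon r^2$. But $R(t_0)$ is dense in $D(t_0)$, so $\psi_{t_0}$ can be arbitrarily small. This contradiction proves (16).

*Step 3: uniform parabolicity.* The infimum in (16) is attained, and every minimizer satisfies

$$D^2V\,q=L_\mu^\top H_Z.\tag{17}$$

Since $L_\mu^\top p=0$, (A2) gives $(L_\mu^\top H_Z)(L_\mu^\top H_Z)^\top\ge2\lambda I$. The two-sided bounds on $D^2V$ then give $\kappa I\le qq^\top\le CI$. We may restrict the infimum in (16) to this fixed set of $q$. On it, the term involving $H$ is Hölder continuous in $(t,x)$, uniformly in $q$. By Lemma 2.4, $V_t$ and $D^2V$ are locally Hölder continuous.

Transforming back, we have
$$U_t=-V_t,\qquad D^2U=L_\mu(D^2V)^{-1}L_\mu^\top\quad\text{at }p=(\mu,-1).$$
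This proves (1). The substitution $q=(D^2V)^{-1}L_\mu^\top\beta$ turns (16) into (15), proving (2).

The convex hull of the strictly convex graph of $V(t,\cdot)$ contains in its interior the points slightly above that graph. So the graph is locally $\partial D(t)$, which proves (3).

Under the assumptions of (4), the function minimized in (16) is smooth and uniformly convex in $q$. By the implicit function theorem, its minimizer and its minimum depend smoothly on $(t,x,V,DV,D^2V)$. Schauder estimates then give (4). $\square$

**Corollary 3.1.** *Assume (A1)–(A4) with $\mathcal O\subset\{p_N<0\}$, and define the value function*
$$V(t,x)=\inf\{c:(x,c)\in R(t)\},\qquad x\in\mathbb R^{N-1}.$$
*Let $\mathcal D_t$ be the projection of $\nabla U(t,\mathcal O)$ onto $\mathbb R^{N-1}$. On $\{0\le t<T,\ x\in\mathcal D_t\}$, the function $V$ is a classical solution of (16), with $D^2V>0$ and with $V_t,D^2V$ locally Hölder continuous. If $\mathcal O=\{p_N<0\}$, then $\mathcal D_t$ is the whole interior of $\{V(t,\cdot)<\infty\}$.*

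**Proof.** Points slightly above the graph constructed in the preceding proof are interior to $D(t)$, hence belong to $R(t)$. So the two definitions of $V$ agree. For the last claim, the convex function $\min\{c:(x,c)\in D(t)\}$ has a subgradient $\mu$ at each interior point $x$ of its domain, and then $x=D\hat U(t,\mu)$. $\square$

**Remark 3.1.** For Problem A, the variable $x$ in the corollary stands for the pair $(x,y)$, and $V$ is the least remaining cost. Assumption (A2) then says that the diffusion matrix of the adjoint equation in [12], with $h_0=1$, has rank $n+m$, uniformly in the state and the control.

### 3.6. Optimal controls

Call an admissible $X$ on $[0,T]$ *$p$-optimal* if $\langle p,X_0\rangle=U(0,p)$. Every admissible solution starting on $\partial D(0)$ is $p$-optimal for some $p\ne0$. By the observation after Lemma 3.1, this applies to optimal solutions of Problem A. Call $\mathcal O$ *invariant* if every adjoint process starting in $\mathcal O$ stays there up to and including time $T$.

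**Theorem 3.2.** *Assume (A1)–(A4).*

1. *Let $X$ be $p$-optimal, with adjoint process $p_s$. Almost surely, for almost every $s<T$ with $p_s\in\mathcal O$,*
$$X_s=\nabla U(s,p_s),\qquad Z_s=D^2U(s,p_s)\,\beta_s,$$
*where $\beta_s=H_Z(s,X_s,Z_s,p_s)$ attains the supremum in (15). In particular, $|Z_s|\le C(T-s)^{-1/2}$ while $p_s/|p_s|$ lies in a given compact subset of $\mathcal O$. The same bound holds for the control $u$ in (1).*
2. *On $\{p_T\in\mathcal O\}$, the terminal value of such an $X$ is a.s. the unique maximizer of $\langle p_T,\cdot\rangle$ on $M$.*
3. *Suppose also that $M$ is bounded, $\mathcal O$ is invariant, $F$ is $C^\infty$, and $H$ is concave in $Z$ for $p\in\mathcal O$. Then for each $p\in\mathcal O$ there is exactly one $p$-optimal solution.*

**Proof.** (1) Fix $s<T$ and $Y\in D(s)$. On the event $\{\langle p_s,Y-X_s\rangle>0\}$, perturb $X_s$ by $\theta(Y-X_s)/(1\vee|Y-X_s|)$. Lemma 3.1(3) and (7), with $\theta\downarrow0$, show that this event is null. Letting $Y$ range over a countable dense set gives $\langle p_s,X_s\rangle=U(s,p_s)$.

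By continuity, this holds simultaneously at all $s\le T$ with $p_s\in\mathcal O$. For $s<T$ it means that $X_s=\nabla U(s,p_s)$. In a local chart we therefore have $c_s=V(s,x_s)$. Itô's formula shows that $Z_s=L_{DV}q_s$ and that $q_s$ attains the infimum in (16). Now use (17), homogeneity and (10). The bound for $u$ follows from the linear growth of $\hat\sigma$.

(2) Let $\Sigma\subset\mathcal O$ be the cone on which $U(T,\cdot)$ is not differentiable. It suffices to show that $P(\pi_T\in\Sigma)=0$, and we do so for every adjoint process. By [21], $\Sigma$ is covered by countably many compact pieces $S\subset\mathcal O$ of Lipschitz hypersurfaces.

Fix such an $S$. There is $\varepsilon>0$ such that every ball of radius $r$ contains a ball of radius $2\varepsilon r$ disjoint from $S$. Apply this to $B_r(\pi_t)$ with $r=\sqrt{T-t}$, when $\pi_t$ is near $S$ and $t$ is near $T$. By Lemma 2.3 and scaling, $\pi$ visits the concentric ball of radius $\varepsilon r$ during $[T-\theta r^2,T]$ with conditional probability at least $\kappa(\theta)$. For a small fixed $\theta$, Doob's inequality shows that it then stays in the larger ball with conditional probability at least $1/2$.

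So, on $\{\pi_T\in S\}$, the conditional probability of this same event at time $t$ stays bounded away from $1$ as $t\uparrow T$. By Lévy's zero–one law, the event is null.

(3) The unique minimizer in (16) defines a smooth function $\bar Z(t,p)=L_\mu q$. It satisfies $\bar Z=D^2U\bar\beta$, where $\bar\beta=H_Z(t,\nabla U,\bar Z,p)$. Consider

$$dp_s=H_X(s,\nabla U,\bar Z,p_s)\,ds+\bar\beta(s,p_s)\,dW_s,\qquad p_0=p,\tag{18}$$

with $\nabla U$ and $\bar Z$ evaluated at $(s,p_s)$. The coefficients are locally Lipschitz on $[0,T)\times\mathcal O$. The maximal solution is an adjoint process, so by invariance it extends continuously to $[0,T]$ within $\mathcal O$. Uniqueness now follows from (1).

For existence, put $X_s=\nabla U(s,p_s)$. Freeze $\beta=\bar\beta(s,p)$ in (15). The resulting function of the multiplier is nonpositive and vanishes at $p$, so its gradient vanishes there. Since $H_Z=\bar\beta$, this reads
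$$\nabla U_t+D^2U\,H_X+\tfrac12\sum_{j=1}^dD^3U[\bar\beta_j,\bar\beta_j]=-F(s,\nabla U,\bar Z).$$
By Itô's formula, $(X,\bar Z)$ satisfies the differential equation in (2) on $[0,T)$.

By the proof of (2), $U(T,\cdot)$ is a.s. differentiable at $p_T$. Convexity then gives $X_s\to\nabla U(T,p_T)\in M$. Since $X$ is bounded, Itô's formula for $|X|^2$ and the linear growth of $F$ give $E\int_0^T|\bar Z|^2ds<\infty$. Thus $X$ is admissible and $X_0=\nabla U(0,p)$. $\square$

## 4. Applications

### 4.1. Portfolio selection under recursive utility

Let the wealth $x$ and the utility $y$ be scalar, with
$$dx=-f(t,x,y,q)\,dt+q\,dW,\qquad dy=-g(t,y,z)\,dt+z\,dW,\qquad y(T)=h(x(T)).$$
We require $x(T)\in K$, where $K\subset[0,\infty)$ is closed. The model of [12, Section 4.1], with deterministic market coefficients, corresponds to $f=-r(t)x-q\theta(t)+c(x,y)$. Assume the following.

- The pair $(f,g)$ satisfies (A1), and $|f_q-g_z|\ge\kappa$ everywhere.
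- The function $h$ is continuous, $|h(x)|\le C(1+x^\alpha)$ for some $\alpha\in(0,1)$, and $h(\min K)<\sup_Kh$.
- Either $K$ is bounded, or $f$ and $g$ are independent of $t$.

For linear wealth and $g=0$, the inequality in the first item says that the risk premium is bounded away from zero, as in [4].

Let $v(t,x)$ be the supremum of the utilities attainable from wealth $x$ at time $t$. Let $x_-(t)$ be the infimum of the feasible levels of wealth.

**Corollary 4.1.** *Under these assumptions there is $x_+(t)\in(x_-(t),\infty]$ such that $v$ is $C^{1,2}$ on $\{t<T,\ x_-(t)<x<x_+(t)\}$. There $v_{xx}<0$, the derivative $v_x$ decreases from $+\infty$ to $0$, and*
$$v_t+\sup_q\big\{\tfrac12|q|^2v_{xx}-v_xf(t,x,v,q)+g(t,v,v_xq)\big\}=0.$$
*If also $f_y\le0$, every optimal wealth process starting in $(x_-(0),x_+(0))$ stays in $(x_-(t),x_+(t))$ for all $t<T$.*

**Proof.** Take $\mathcal O=\{p_1<0<p_2\}$. For $e\in\mathbb R^2$, put $a_i=e_ip_i$. The quadratic form in (A2) is
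$$|a_1(f_q-g_z)+(a_1+a_2)g_z|^2+(a_1+a_2)^2\ge\kappa(a_1^2+a_2^2).$$
The concave envelope of $h$ on $K$ has an arc with positive finite slopes, which gives (A4).

To check (A3), linearize the wealth equation in $(x,q)$. With $\xi=x(T)$,
$$x(t)=E\Big[\rho_T\xi+\int_t^T\rho_sf(s,0,y(s),0)\,ds\Big],$$
where $\rho>0$ and all moments of $\rho^{\pm1}$ are uniformly bounded. Put $k=E[\rho_T\xi]\ge0$. Linearizing the utility equation and using Hölder's inequality gives $E[\rho_s|y(s)|]\le C(1+k^\alpha)$. Hence
$$x(t)\ge k-C(1+k^\alpha),\qquad y(t)\le C(1+k^\alpha).$$
So $U$ is locally bounded on $[t_*,T]\times\mathcal O$.

Apply Corollary 3.1 with last coordinate $-y$. The set $\mathcal D_t$ is an open interval, on which $v_x=-p_1/p_2$ takes every value in $(0,\infty)$. By concavity of the upper boundary of $D(t)$, its left endpoint is $x_-(t)$.

Finally, the adjoint equations are
$$dp_1=p_1(f_x\,ds+f_q\,dW),\qquad dp_2=(f_yp_1+g_yp_2)\,ds+p_2g_z\,dW.$$
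They leave $\mathcal O$ invariant when $f_y\le0$. The last claim follows from the identity $X_s=\nabla U(s,p_s)$, which was proved for all such $s<T$ in Theorem 3.2(1). $\square$

No concavity of $f$, $g$ or $h$ is used here, and $K$ may be disconnected.

### 4.2. An explicit fully coupled system

Let $n=m=d=1$, and consider
$$dx=z\,dt+u\,dW,\qquad dy=-u\,dt+z\,dW,\qquad x(T)\in[-1,1],\quad y(T)=0.$$
Here $F(q,z)=(-z,q)$ and $H_ZH_Z^\top+pp^\top=|p|^2I$. So (A1)–(A4) hold with $\mathcal O=\mathbb R^2\setminus\{0\}$.

In complex notation, the adjoint equation is $dp=-ip\,dW$. Since the system is linear, $\langle p,X_t\rangle=E\langle p_T,X_T\rangle$. Therefore
$$U(t,e^{i\vartheta})=e^{(T-t)/2}\,E\big|\cos(\vartheta-W_T+W_t)\big|.$$
Equation (15) becomes $-U_t=\frac12(U_{\vartheta\vartheta}+U)$. Thus, backward in time, $\partial D(t)$ expands with speed equal to half its radius of curvature. The target is a segment, while $D(t)$ is a smooth strictly convex body for every $t<T$.

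At $\vartheta=\pi/2$,
$$U_{\vartheta\vartheta}+U=-2U_t\sim\sqrt{\frac{2}{\pi(T-t)}}\qquad(t\uparrow T).$$
Along an optimal solution, $|Z|=U_{\vartheta\vartheta}+U$, and the angle of $p_t$ has full support. So the exponent $1/2$ in (10) and in Theorem 3.2 cannot be improved.

Assumption (A2) persists if we add to $F$ any driver satisfying (A1) whose $Z$-derivative has operator norm at most $1-\varepsilon$. There is no smallness restriction on its dependence on $(x,y)$. For all these nonlinear systems, every compact $K$ with at least two points and every continuous $h$ give feasible sets with $C^2$, positively curved boundaries for all $t<T$. For $F=0$, in contrast, (A2) fails and $D(t)=\operatorname{conv}M$ keeps its corners and flat sides.
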